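# A SHORT PROOF OF THE QUADRATIC CONVERGENCE OF BROWN'S METHOD

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider $N$ real equations in $N$ unknowns,

$$f_i(x_1,\ldots,x_N)=0,\qquad i=1,\ldots,N, \tag{1.1}$$

or briefly $f(x)=0$. Brown's method [3] linearizes these equations one at a time and uses each to eliminate a variable before passing to the next. The main theorem of [3] states that if $f$ is twice continuously differentiable near a root with nonsingular Jacobian, then the method is well defined near that root and converges to it quadratically. We give a short, self-contained proof. It provides an explicit error constant and allows the order of elimination to change from one iteration to the next. Like Brown's theorem, it concerns the method with exact derivatives.

Brown obtains the existence of pivots by comparison with the triangularized Jacobian. He then differentiates the iteration function, using nested inductions, and applies a fixed point theorem from Henrici [6]. Later treatments of the method and its relatives include those of Brown and Dennis [4], Brent [2], Gay [5], Moré and Cosnard [8], Martínez [7], and Abaffy, Galántai and Spedicato [1]. From this work we take the description of an iteration by successive intersections of hyperplanes (see especially [5]). We also take the plan of showing that the intermediate points stay near the root and then applying Taylor's theorem to each equation.

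The difficulty lies in the intermediate points. The usual approach estimates the move from each one to the next. This requires an upper bound for the residual, a lower bound for the pivot, a bound for the direction of the move, and a recursion for the accumulated error. (This account of the later proofs is from recollection, not from a fresh reading of their full texts.)

We estimate no such move. Instead, we complete the linear equations built so far to a square system by linearizing the remaining equations at the root. Its solution is very close to the root, by the ordinary Newton estimate, and is left fixed by back-substitution. Comparison with this point controls the next intermediate point, and at the last step this point is the new iterate itself. Thus one application of the Newton estimate per step gives the existence of the pivot, the location of the next point and, finally, the quadratic rate. No lower bound for the pivots is needed. The whole proof consists of Lemma 3.1, Lemma 5.1 and the induction in Theorem 6.1.

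**2. Notation.** We use the norm $\|z\|=\sum_j|z_j|$ and the matrix norm it induces. Another norm would change only the constants. Subscripts on vectors denote coordinates, and superscripts distinguish points. The *linearization* of a scalar function $h$ at $u$ is the affine function

$$z\mapsto h(u)+h'(u)(z-u),$$

where $h'(u)$ is the row of first partial derivatives. Our hypothesis is Brown's:

**(H)** $f(r)=0$, the map $f$ is twice continuously differentiable in a neighborhood of $r$, and the Jacobian matrix $J=f'(r)$ is nonsingular.

**3. Newton's Method.** A Newton step linearizes all the equations at one point and solves the resulting system. The standard error estimate does not require the points to coincide.

LEMMA 3.1. *Assume* (H). *There are constants $\delta,K>0$ with the following property. Let $0\le\rho\le\delta$, let $u^1,\ldots,u^N$ lie within distance $\rho$ of $r$, and let $\ell_i$ be the linearization of $f_i$ at $u^i$. Then $\ell=(\ell_1,\ldots,\ell_N)$ is a bijection of $\mathbb R^N$, and its zero $w$ satisfies*

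$$\|w-r\|\le K\rho^2 .$$

*Proof.* The matrix $M$ of the affine map $\ell$ has rows $f_i'(u^i)$. It depends continuously on the $u^i$ and equals $J$ when they all equal $r$. Choose $\delta$ so small that the ball $\|z-r\|\le\delta$ lies in the neighborhood of (H) and that, for all $u^i$ in this ball, $M$ is invertible with $\|M^{-1}\|\le2\|J^{-1}\|$.

Let $L>0$ bound the absolute values of the second partial derivatives of $f$ on the ball. By Taylor's theorem,

$$|\ell_i(r)|=|\ell_i(r)-f_i(r)|\le \tfrac12L\rho^2 .$$

Since $r-w=M^{-1}\ell(r)$, we may take $K=NL\|J^{-1}\|$. Q.E.D.

**4. Description of the Method.** Let $x$ be the current iterate. We record the eliminations by affine maps $B_0,\ldots,B_N$ of $\mathbb R^N$, beginning with the identity $B_0$. Before Step $k$, the variables with indices $p_1,\ldots,p_{k-1}$ have been eliminated, and $B_{k-1}(z)$ does not depend on them.

*Step $k$* $(k=1,\ldots,N)$. Put

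$$g_k=f_k\circ B_{k-1},\qquad y^k=B_{k-1}(x),$$

and let $\ell_k$ be the linearization of $f_k$ at $y^k$. Since $B_{k-1}$ is affine, the chain rule shows that the linearization of $g_k$ at $x$ is

$$\ell_k(B_{k-1}(z))=f_k(y^k)+\sum_{j=1}^N a_{kj}(z_j-x_j),\qquad a_{kj}=\frac{\partial g_k}{\partial z_j}(x). \tag{4.1}$$

Here $a_{kj}=0$ if $z_j$ has already been eliminated. The step breaks down if $\ell_k$ is undefined or the function (4.1) is constant.

Otherwise choose a *pivot* $a_{kp}$ of largest absolute value, put $p_k=p$, and solve the equation $\ell_k(B_{k-1}(z))=0$ for $z_p$:

$$z_p=x_p-\frac{f_k(y^k)}{a_{kp}}-\sum_{j\ne p}\frac{a_{kj}}{a_{kp}}(z_j-x_j). \tag{4.2}$$

Let $S_k$ be the map that replaces the $p$th coordinate of $z$ by the right side of (4.2) and leaves the other coordinates unchanged. Set

$$B_k=B_{k-1}\circ S_k=S_1\circ\cdots\circ S_k .$$

The right side of (4.2) involves none of $z_{p_1},\ldots,z_{p_k}$, so $B_k(z)$ does not depend on them.

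After Step $N$ all the variables have been eliminated. Hence **$B_N$ is a constant map, and its value is the next iterate $x^+$.**

This is Algorithm (4) of [3]. When $p_k=N-k+1$, the right side of (4.2) is Brown's $b_{N-k+1}$, the map $B_k$ is his back-substitution, and $g_k$ is his function of the same name.

EXAMPLE. In the example of [3, §4],

$$f_1=z_1^2-2z_2+1,\qquad f_2=z_1+2z_2^2-3,\qquad x=(0,0).$$

We find $\ell_1=1-2z_2$, $B_1(z)=(z_1,\frac12)$, $y^2=(0,\frac12)$ and $\ell_2=z_1+2z_2-\frac72$. This gives $x^+=(\frac52,\frac12)$, in agreement with [3].

We can allow more freedom in the pivot at no cost. Fix $\mu\ge1$, put $\gamma=1+\mu$, and call a pivot *admissible* if

$$a_{kp}\ne0\quad\text{and}\quad |a_{kj}|\le\mu|a_{kp}|\ \text{ for all } j. \tag{4.3}$$

Such a pivot exists whenever (4.1) is not constant. Brown's rule, with ties broken in any way, is the case $\mu=1$, $\gamma=2$.

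**5. The Iteration Function.** To study the map $x\mapsto x^+$ we need only two properties of back-substitution. The second is a form of the familiar growth bound for partial pivoting [9].

LEMMA 5.1. *Let $0\le k\le N$, and suppose that the first $k$ steps have been carried out with admissible pivots. Then*

(a) *$B_k(z)=z$ whenever $\ell_1(z)=\cdots=\ell_k(z)=0$;*

(b) *$\|B_k(z)-B_k(z')\|\le\gamma^k\|z-z'\|$ for all $z,z'$.*

*Proof.* Both statements are trivial for $k=0$, and we use induction.

In (a) we have $B_{k-1}(z)=z$, so $\ell_k(B_{k-1}(z))=\ell_k(z)=0$. Thus $z$ satisfies (4.2), that is, $S_k(z)=z$. Hence $B_k(z)=z$.

For (b), put $v=z-z'$. The vector $S_k(z)-S_k(z')$ agrees with $v$ except in coordinate $p_k$. By (4.2) and (4.3), that coordinate has absolute value at most $\mu\|v\|$. So $S_k$ increases distances by a factor of at most $\gamma$. Q.E.D.

REMARK. Every fixed point of the iteration solves (1.1), as in [3, Theorem 5.1]. Indeed, the $S_k$ alter different coordinates, so $B_N(x)=x$ forces $S_k(x)=x$ for every $k$. Then $y^k=x$, and (4.2) gives $f_k(x)=0$.

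**6. Local Quadratic Convergence of the Method.**

THEOREM 6.1. *Assume* (H). *With $\delta$ and $K$ from Lemma 3.1, put*

$$C=\gamma^{2N}K,\qquad \varepsilon=\min\{\gamma^{-N}\delta,\ 1/(2C)\}.$$

*If $\|x-r\|\le\varepsilon$, then for every choice of admissible pivots no step breaks down, and*

$$\|x^+-r\|\le C\|x-r\|^2\le\tfrac12\|x-r\|. \tag{6.1}$$

*Consequently, from any starting point within $\varepsilon$ of $r$, all the iterates are defined and converge quadratically to $r$. For Brown's pivot rule, $C=4^NK$.*

*Proof.* Put $e=\|x-r\|$ and $\rho=\gamma^Ne$. Then $\rho\le\delta$ and

$$K\rho^2=Ce^2\le e/2 .$$

Suppose that the method has reached Step $k$ and that $y^1,\ldots,y^k$ lie within $\rho$ of $r$. This holds for $k=1$, since $y^1=x$. Apply Lemma 3.1 to the $N$ points

$$y^1,\ldots,y^k,\ r,\ldots,r .$$

It gives an affine bijection whose first $k$ components are the functions $\ell_1,\ldots,\ell_k$ of the method, and whose zero $w$ satisfies

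$$\|w-r\|\le Ce^2\le e/2. \tag{6.2}$$

Since this map is onto, $\ell_k$ takes every real value on the set where $\ell_1,\ldots,\ell_{k-1}$ vanish. On that set $B_{k-1}$ is the identity, by Lemma 5.1(a). Hence $\ell_k\circ B_{k-1}$ is not constant, and Step $k$ can be carried out. Whichever admissible pivot is used, Lemma 5.1(a) gives $B_k(w)=w$.

If $k<N$, then Lemma 5.1(b), (6.2) and $\gamma\ge2$ give

$$
\begin{aligned}
\|y^{k+1}-r\|&\le\|B_k(x)-B_k(w)\|+\|w-r\|\\
&\le\gamma^k\cdot\tfrac32e+\tfrac12e\ \le\ 2\gamma^ke\ \le\ \rho,
\end{aligned}
$$

so the induction continues.

If $k=N$, then $B_N$ is constant, so $x^+=B_N(w)=w$, and (6.2) is (6.1). Finally, (6.1) keeps each new iterate within $\varepsilon$ of $r$ and at least halves the error, which proves the convergence. Q.E.D.

Brown also expresses his result by saying that, for a fixed order of elimination, the iteration function has zero Jacobian at the root [3, Theorem 6.2]. This statement now follows as well.

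COROLLARY 6.2. *Assume* (H). *Fix an order $p_1,\ldots,p_N$ whose pivots are nonzero when $x=r$, such as an order selected there by Brown's rule. Then the map $F(x)=x^+$ for this order is defined and continuously differentiable near $r$, with $F(r)=r$ and $F'(r)=0$.*

*Proof.* When $x=r$, (4.2) gives successively $y^k=r$ and $S_k(r)=r$. In general, the $y^k$, the $a_{kj}$ and the coefficients of the $S_k$ are formed from $x$ by finitely many arithmetic operations and evaluations of $f$ and $f'$ at points $y^i$ already formed. The only divisors are the pivots, which are nonzero at $x=r$. All these quantities, and hence $F$, are therefore continuously differentiable functions of $x$ near $r$.

In particular, (4.3) holds for some fixed $\mu$ throughout a neighborhood of $r$. Theorem 6.1 then gives $F(x)-r=O(\|x-r\|^2)$. Q.E.D.

REMARK. In the proof of Theorem 6.1, second derivatives enter only through the Taylor estimate of Lemma 3.1. The theorem therefore remains true if, in (H), $f$ is merely assumed to have a Lipschitz continuous Jacobian near $r$.

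**7. Examples.** Two exact computations show the role of Lemma 5.1(b), the only place where the bound in (4.3) was used.

EXAMPLE 7.1. Theorem 6.1 fails if arbitrary nonzero pivots are allowed. Take

$$f_1=z_1+z_2^2,\qquad f_2=z_2+z_2^2,\qquad r=0,$$

so that $J$ is the identity. Let $x=(t,t)$ with $t>0$ small, and choose the pivot $a_{12}=2t$ instead of $a_{11}=1$. Then $y^2=(t,s)$ with $s=(t-1)/2$, and the second pivot is $-\frac12$. The equation $\ell_2(x^+)=0$ gives

$$x_2^+=\frac{s^2}{1+2s}=\frac{(1-t)^2}{4t},$$

which tends to infinity as $t\to0$.

EXAMPLE 7.2. For Brown's rule, the factor $2^k$ in Lemma 5.1(b) is attained when $k<N$. Take

$$f_i=z_i-\sum_{j>i}z_j,\qquad i=1,\ldots,N,\qquad r=0,$$

and break ties by choosing $p_k=k$. For $x=(0,\ldots,0,t)$ and $1\le k<N$,

$$y^{k+1}=t\,(2^{k-1},\ldots,2,1,0,\ldots,0,1).$$

Thus $\|y^{k+1}-r\|=2^k\|x-r\|$, although $x^+=r$. The intermediate points can move away from the root by a factor exponential in $N$, as the radius $\rho$ in our proof allows.
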